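\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\lwe}{\mathrm{LWE}}
\newcommand{\Gen}{\mathrm{Gen}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
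\newcommand{\dz}[1]{\|#1\|_{\R/\Z}}

\title{Near-Optimal Algorithms and Cryptographic Hardness\\ for Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret that polynomial-time algorithms can achieve in generalized linear contextual bandits. In each of $T$ rounds the learner chooses one of $K$ vectors $x\in\R^d$ and receives a bounded reward with mean $\sigma(\ip{\theta^*}{x})$, where $\sigma$ is a known link whose slope lies between $1/\kappa$ and $1$. With unlimited computation, regret $\tilde O(\sqrt{dKT})$ is achievable for every $\kappa$. We show that, for $2\le K\le\kappa\le\infty$ and $d$ at least polylogarithmic in $T$, the optimal regret in polynomial time is
\[
\tilde\Theta\Big(\min\big\{\sqrt{\kappa dKT},\ d^{1/3}(KT)^{2/3}\big\}\Big)
\]
whenever this minimum is at most $T$. The lower bound assumes sub-exponential hardness of Learning with Errors (LWE), and it holds up to an arbitrarily small power of $T$ under polynomial hardness. Thus a factor $\sqrt\kappa$ is necessary for computational reasons alone. The upper bound is unconditional. It lowers the best known $\kappa$-free exponent of $T$ for efficient algorithms from $3/4$ to $2/3$.
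\end{abstract}

\section{Introduction}

A generalized linear model on $\R^d$ is a function $x\mapsto\sigma(\ip{\theta}{x})$, where $\theta\in\R^d$ is the parameter and $\sigma:\R\to\R$ is a non-decreasing function called the link. Familiar links include the identity, the sigmoid and the ReLU. Filippi, Capp\'e, Garivier and Szepesv\'ari~\cite{FCGS10} introduced the bandit problem whose mean rewards have this form, and it has become the standard nonlinear extension of the linear bandit. Its analysis revolves around one quantity: the ratio $\kappa$ between the largest and the smallest slope of the link. For the sigmoid, $\kappa$ is exponential in the norm of the parameter. For the ReLU it is infinite.

This paper asks what a large $\kappa$ costs a learner that must run in polynomial time. We work with the following formulation.

\begin{problem}[Generalized Linear Bandits]\label{prob:glb}
The learner is given $d,K,T\in\mathbb N$, $W\ge1$, $\kappa\in[1,\infty]$, and a link $\sigma$ satisfying
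\[
(u-u')/\kappa\ \le\ \sigma(u)-\sigma(u')\ \le\ u-u'\qquad\text{for all }u\ge u'.
\]
There is an unknown $\theta^*\in\R^d$ with $\|\theta^*\|_2\le W$. In round $t=1,\dots,T$, the learner sees contexts $x_{t,1},\dots,x_{t,K}$ in the unit ball of $\R^d$. These may depend on the past, and their means $\mu_{t,i}=\sigma(\ip{\theta^*}{x_{t,i}})$ lie in $[-1,1]$. The learner pulls an arm $i_t$ and receives a reward $y_t\in[-1,1]$ whose expectation, given everything that precedes it, is $\mu_{t,i_t}$. The goal is to minimize
\[
\Reg=\E\sum_{t=1}^T\Big(\max_i\mu_{t,i}-\mu_{t,i_t}\Big).
\]
We call a learner efficient if its running time is $\poly(d,K,T,W)$.
\end{problem}

\paragraph{Prior Work on Problem~\ref{prob:glb}}
Optimistic algorithms achieve regret $\tilde O(\kappa d\sqrt T)$~\cite{FCGS10,JBNW17}. For smooth links and well-conditioned stochastic contexts, this improves to $\tilde O(\kappa\sqrt{dT})$~\cite{LLZ17}. The suspicion that the factor $\kappa$ is too pessimistic goes back to~\cite{FCGS10}. It was confirmed for logistic bandits, where $\kappa$ can be moved to a lower-order term~\cite{FACF20}, even efficiently~\cite{FAJC22}. These results were extended to other self-concordant exponential families~\cite{SDBS24,LYJ24,ZXZS25}; see also~\cite{DR26} for recent work on relaxing the conditions on the link. The analyses for exponential families use the fact that the variance of the reward is small wherever the link is flat. Problem~\ref{prob:glb} makes no such promise.

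For general links, Foster and Rakhlin~\cite{FR20} reduce the problem to online regression with the square loss. Aggregating over a net of parameters then gives regret $\tilde O(\sqrt{dKT})$ for every $\kappa$, in time exponential in $d$. Using the GLMtron algorithm of~\cite{KKKS11} instead gives an efficient learner whose regret is $O(\sqrt K\,T^{3/4})$ for $W=1$. To our knowledge, this is the best efficient bound that does not involve $\kappa$. Some dependence on $K$ is unavoidable, since ReLU bandits with infinitely many arms need exponentially many rounds~\cite{DYM21}. Computational barriers are known in reinforcement learning~\cite{KLLM22,GMR24}, but we know of none for Problem~\ref{prob:glb}.

So $\kappa$ is statistically unnecessary, while the known efficient algorithms pay either a power of $\kappa$ or a larger power of $T$. This leaves the following question:
\begin{center}
{\em Can an efficient learner achieve $\sqrt T$ regret without paying for $\kappa$?\\ If not, what is the best regret that it can achieve?}
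\end{center}
We show that the answer to the first question is no, assuming that LWE is hard. We answer the second up to logarithmic factors whenever $K\le\kappa$.

\subsection{Our Results}

Both results are stated in terms of
\[
\cR=\min\Big\{\sqrt{\kappa dKT},\ d^{1/3}(KT)^{2/3}\Big\}.
\]
The lower bound rests on LWE, which asks to tell noisy random linear equations modulo $q$ from uniformly random ones. Section~\ref{sec:prelims} states its polynomial and sub-exponential hardness assumptions. Let $\sigma_\kappa(u)=\max\{u,u/\kappa\}$ be the leaky ReLU, so that $\sigma_\infty$ is the ReLU.

\begin{theorem}[Hardness of Generalized Linear Bandits]\label{thm:inf-lower}
Assume that LWE is polynomially hard. Fix an efficient learner and a constant $c>0$. Let $T$ be sufficiently large, $d\ge T^c$, $2\le K\le\kappa\le\infty$ and $dK^2\le T$. Then the learner has regret at least $\cR/T^c$ on some instance with link $\sigma_\kappa$, norm bound $W=d$, contexts that are i.i.d.\ across rounds, and rewards in $\{\pm1\}$. If LWE is sub-exponentially hard, both occurrences of $T^c$ can be replaced by $(\log T)^{O(1)}$.
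\end{theorem}

Given $K\le\kappa$, the condition $dK^2\le T$ says exactly that $\cR\le T$. Taking $K=2$ and $d$ a small power of $T$, we see that no efficient learner can guarantee any of the bounds
\[
\poly(d,W)\,T^{2/3-c},\qquad \poly(d,W)\,\kappa^{1/2-c}\sqrt T,\qquad \poly(d,W)\big(\sqrt T+\poly(\kappa)\big).
\]
The last of these is the type of bound known for logistic bandits. The $T^{2/3}$ lower bound also holds for the sigmoid link when the reward variance is allowed to stay constant (Remark~\ref{rem:sigmoid}). Hence the relation between variance and slope is essential to the efficient algorithms for logistic bandits.

Our second result is a matching algorithm.

\begin{theorem}[Efficient Learner]\label{thm:inf-upper}
There is an efficient learner for Problem~\ref{prob:glb} whose regret is $O\big(\cR\sqrt{\log(2WT)}\big)$, for every link and for adaptively chosen contexts.
\end{theorem}

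The main new part is the bound $\tilde O(d^{1/3}(KT)^{2/3})$. The bound $\tilde O(\sqrt{\kappa dKT})$ follows from the method of~\cite{FR20} once the dependence on $\kappa$ is tracked carefully. Together, the two theorems say that efficient learners lose a factor $\sqrt\kappa$ against $\sqrt{dKT}$ until $\kappa$ reaches $(KT/d)^{1/3}$, and lose nothing further after that. For $K>\kappa\ge2$, duplicating arms gives the lower bound with $\lfloor\kappa\rfloor$ in place of $K$. We do not determine the optimal rate in that range.

\subsection{Techniques}

\paragraph{Hardness}
Our instances have one safe arm of mean $\Delta$ and $K-1$ risky arms. A risky arm is usually bad, with mean close to $0$. With a small probability, roughly $\rho$, it is good and has mean close to $2\Delta$. The good contexts form a thin slab around a secret hyperplane. A slab is described by a quadratic inequality, so these means are given by a leaky ReLU of quadratic features.

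An unbounded learner can locate the slab after about $1/(\rho\Delta^2)$ risky pulls. We show that an efficient learner needs about $1/(\rho\Delta)^2$. Each of these pulls costs about $\Delta$, while ignoring the risky arms costs about $K\rho\Delta$ per round. Hiding the slope on the flat side of the link requires $\rho\gtrsim1/\kappa$. Balancing these terms over roughly $d$ independent copies gives $\cR$.

The obstacle is that a reduction does not know the slab, so it cannot compute rewards. We use LWE to generate points from two indistinguishable distributions $P_0$ and $P_1$. The first avoids the slab. The second gives the slab noticeable mass, although most of its mass lies elsewhere. The reduction draws each context from $P_1$ with probability $\rho$, and it treats \emph{all} such contexts as good. This is usually wrong. However, we arrange that $P_1$ is \emph{pointwise dominated} by a moderate multiple of $P_0$ outside the slab. Given any bad context, the simulated mean is then off by only about $\rho\Delta$. This error is statistically invisible for $1/(\rho\Delta)^2$ pulls, however adaptively they are chosen. A periodic distribution with a fixed period does not give such domination, so we draw a fresh random period for every point.

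Several ingredients come from earlier work. Turning LWE samples into real vectors that are periodic along a secret direction is due to~\cite{BRST21,GVV22}. Polynomial feature maps were combined with lattice problems in~\cite{KS09,DKMR22,Tie23}. From Diakonikolas, Kane and Ren~\cite{DKR23} we use two devices: a rejection step that makes the law of the lifted points exact, and a slab that isolates a single period of the signal. A quadratic cost for finding a rare class under label noise was shown for statistical query algorithms in~\cite{DDKWZ23}.

\paragraph{Algorithm}
The $T^{3/4}$ bound arises because GLMtron has cumulative \emph{squared} error of order $\sqrt T$. We give an efficient forecaster whose cumulative \emph{absolute} error is $\tilde O(\sqrt{dT})$, and we combine it with uniform exploration as in~\cite{LZ07}. The forecaster runs continuous exponential weights (see, e.g.,~\cite{HAK07}) on the convex matching loss of~\cite{AHW95}. It divides each loss by the current standard deviation of $\ip{\theta}{x}$. The rescaled losses have constant variance, and the weights stay log-concave. Log-concavity then makes the excess loss at least a constant times the absolute error. Related ideas are the reweighting by inverse margin used for Massart noise~\cite{CKMY20,CKST24} and the log-concave density updates used in contextual search~\cite{PPS22}.

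\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We identify $\Z_q$ with $\{0,\dots,q-1\}$ and write $\dz{u}$ for the distance from $u\in\R$ to the nearest integer. Matrices are regarded as vectors with the Frobenius inner product. For a positive definite $A$, we write $\|z\|_A^2=z^\top Az$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2WT)$.

We describe algorithms over the reals. The learner may evaluate $\sigma$ and its integrals, and it knows the interval $\sigma^{-1}([-1,1])$. Our reduction uses only uniform random numbers, elementary functions and comparisons, so it can supply any polynomial number of bits of each context.

\paragraph{Learning with Errors}
Let $\chi$ be the distribution on the integers in $[-n,n]$ with $\chi(k)\propto e^{-k^2/(2n)}$.

\begin{definition}[LWE]
In the problem $\lwe_{n,q}$, we receive independent samples $(a,b)\in\Z_q^n\times\Z_q$ from one of the following sources.
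\begin{enumerate}[label=(\roman*)]
\item {\bf Alternative hypothesis:} A secret $s\sim\chi^n$ is drawn once. In each sample, $a$ is uniform and $b=\ip{a}{s}+z \bmod q$ for a fresh $z\sim\chi$.
\item {\bf Null hypothesis:} Each sample is uniform.
\end{enumerate}
The advantage of an algorithm is its acceptance probability in case (i) minus that in case (ii).
\end{definition}

\begin{assumption}[Hardness of LWE]\label{asm:lwe}
We use one of the following two statements about non-uniform algorithms.
\begin{enumerate}[label=(\alph*)]
\item \emph{Polynomial hardness.} For every constant $C$, all sufficiently large $n$ and all primes $q\le n^C$, no algorithm running in time $n^C$ solves $\lwe_{n,q}$ with advantage $1/5$.
\item \emph{Sub-exponential hardness.} For some constant $\beta>0$, the same holds with $2^{n^\beta}$ in place of both occurrences of $n^C$.
\end{enumerate}
\end{assumption}

LWE was introduced by Regev~\cite{Reg05}, who based its hardness on worst-case lattice problems. For prime $q$, drawing the secret from the noise distribution is no easier than drawing it uniformly~\cite{ACPS09}. The truncation to $[-n,n]$ changes each draw by $e^{-\Omega(n)}$ in total variation.

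The first step of our reduction converts LWE samples into the distributions $P_0$ and $P_1$. For $n\ge2$, set
\[
B=2n^2,\qquad M=4n,\qquad \delta=B/q,\qquad \cX=[0,1]^n\times[-B,B].
\]
For a secret $s$, let $\bar s=(-s,1)\in\Z^{n+1}$, and define the good and bad regions
\[
G_s=\{x\in\cX:|\ip{\bar s}{x}|\le\delta/M\},\qquad
H_s=\{x\in\cX:|\ip{\bar s}{x}|\ge1/(32M)\}.
\]
Since $\|s\|_1\le n^2$, every $x\in\cX$ satisfies $|\ip{\bar s}{x}|\le2B$. It also satisfies $\|x\|_2^2\le2B^2$. The next proposition is proved in Appendix~\ref{app:gen}.

\begin{proposition}[A Hidden Slab with a Dominated Remainder]\label{pro:gen}
Suppose that $\delta\le1/64$. There are procedures $\Gen_0$ and $\Gen_1$ that output a point of $\cX$. Each uses at most two fresh $\lwe_{n,q}$ samples in expectation and $\poly(n,\log q)$ time per sample. Under the null hypothesis, both outputs are uniform on $\cX$. Under the alternative hypothesis with secret $s$, their laws $P_0^s,P_1^s$ have densities $f_0,f_1$, and:
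\begin{enumerate}[label=(\roman*)]
\item $P_0^s(H_s)=1$ and $P_1^s(G_s\cup H_s)=1$;
\item $P_1^s(G_s)\ge1/(64n^3)$;
\item $f_1(x)\le140B\,f_0(x)$ for all $x\in H_s$.
\end{enumerate}
\end{proposition}

\section{Hardness of Generalized Linear Bandits}\label{sec:lower}

We now build bandit instances from Proposition~\ref{pro:gen}. The argument has two parts:
\begin{enumerate}[label=(\roman*)]
\item A learner with small regret must often pull good arms early, before it has seen many rewards.
\item During this early period its rewards can be simulated without the secret. Its choices therefore distinguish $P_0^s$ from $P_1^s$.
\end{enumerate}

\begin{theorem}[Reduction from LWE]\label{thm:lower}
There is a universal constant $c_0>0$ with the following property. Let $n\ge2$, $d\ge10^5n^3$, $2\le K\le\kappa\le\infty$, $T\ge dK^2$ and $q\ge T$. Suppose that a learner $\cA$ runs in time $\tau$ and has regret at most $c_0\cR/n^9$ on every instance with link $\sigma_\kappa$, norm bound $W=d$, contexts that are i.i.d.\ across rounds, and rewards in $\{\pm1\}$. Then $\lwe_{n,q}$ can be solved with advantage $1/5$ in time $\poly(\tau,T,\log q)$.
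\end{theorem}

\begin{proof}
Let $\lambda=\min\{\kappa,(KT/d)^{1/3}\}$. Then $\cR=\sqrt{\lambda dKT}$, and the hypotheses give $2\le K\le\lambda\le\sqrt T$. Set
\[
D=\Big\lfloor\frac{d}{10^5n^3}\Big\rfloor,\quad
\rho=\frac1{20\lambda},\quad
N=\Big\lceil\frac{2KT}{\lambda d}\Big\rceil,\quad
\Gamma=2(64MB)^2=2^{19}n^6,\quad
\Delta=\frac{\lambda}{20\Gamma\sqrt N}.
\]
Because $KT/(\lambda d)\ge\lambda^2\ge4$, we have
\begin{equation}\label{eq:N}
8\le2\lambda^2\le N\le\frac{3KT}{\lambda d}
\qquad\text{and}\qquad \Gamma\Delta\le\frac1{20}.
\end{equation}
From $q\ge T\ge10^5n^3$ we get $\delta\le T^{-1/3}/1000$. So Proposition~\ref{pro:gen} applies, and
\begin{equation}\label{eq:delta}
(32\delta)^2\le\frac1{900\,T^{2/3}}\le\frac1{900\lambda}.
\end{equation}
Finally, $DN\Delta/8=D\lambda\sqrt N/(160\Gamma)=\Omega(\sqrt{\lambda dKT}/n^9)$. We choose $c_0$ so that $c_0\cR/n^9\le DN\Delta/8$.

\paragraph{The instances.}
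Draw independent secrets $s_1,\dots,s_D\sim\chi^n$. Split the coordinates of $\R^d$ into one leading coordinate and $D$ blocks of size $(n+1)^2$, and set any remaining coordinates to zero. For $x\in\cX$, let $\phi_j(x)$ have leading coordinate $1/2$, the matrix $xx^\top/(4B^2)$ in block $j$, and zeros elsewhere. Then $\|\phi_j(x)\|_2\le1$. Define
\[
\theta^*=\Delta\cdot\big(4,\ -\Gamma\bar s_1\bar s_1^\top,\ \dots,\ -\Gamma\bar s_D\bar s_D^\top\big).
\]
By~\eqref{eq:N}, $\|\theta^*\|_2\le4\Delta+\Gamma\Delta\sqrt D\,(n^3+1)\le d$. Moreover,
\begin{equation}\label{eq:index}
\ip{\theta^*}{\phi_j(x)}=2\Delta\Big(1-\big(32M\ip{\bar s_j}{x}\big)^2\Big).
\end{equation}

Each round is assigned to a uniformly random block $j$. Arm $1$ is \emph{safe} and has context $(1/4,0,\dots,0)$. The other arms are \emph{risky}. Each has context $\phi_j(x)$ for an independent point
\[
x\sim(1-\rho)P_0^{s_j}+\rho P_1^{s_j}.
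\]
A risky arm is \emph{good} if $x\in G_{s_j}$ and \emph{bad} if $x\in H_{s_j}$. Almost surely it is exactly one of the two. Rewards are $\pm1$ variables with the means prescribed by $\sigma_\kappa$ and $\theta^*$. By~\eqref{eq:delta}, \eqref{eq:index} and $\kappa\ge\lambda$, these means satisfy
\begin{equation}\label{eq:means}
\mu_{\rm safe}=\Delta,\qquad
\mu_{\rm good}\in\Big[2\Delta-\frac\Delta\lambda,\ 2\Delta\Big],\qquad
\mu_{\rm bad}\in\Big[-\frac{\Gamma\Delta}\lambda,\ \frac\Delta\lambda\Big].
\end{equation}
In particular, they all lie in $[-1/2,1/2]$. The rest of the proof uses the link only through~\eqref{eq:means}.

\paragraph{Small regret forces early good pulls.}
Run $\cA$ on this random instance. Let $E_j$ be the event that $\cA$ pulls a risky arm in at least $N$ rounds of block $j$, and that at least $N/2$ of the first $N$ such pulls are good. We claim that
\begin{equation}\label{eq:Ej}
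\frac1D\sum_{j=1}^D\pr[E_j]\ge0.4 .
\end{equation}

Fix the secrets. We use Proposition~\ref{pro:gen}(ii) and the inequality $1-(1-u)^k\ge ku/2$, valid for $0\le ku\le1$. A round belongs to block $j$ and offers a good arm with probability at least
\[
\frac1D\cdot\frac{(K-1)\rho}{128n^3}\ \ge\ \frac{K}{5120\,\lambda n^3D}\ \ge\ \frac{19K}{\lambda d}.
\]
By~\eqref{eq:N}, the number of such rounds is binomial with mean at least $4N$. The Chernoff bound shows that it is at least $2N$ with probability at least $1-e^{-N/2}\ge0.9$.

Suppose that there are at least $2N$ such rounds and that $E_j$ fails. If $\cA$ makes fewer than $N$ risky pulls in block $j$, then it plays the safe arm in at least $N$ rounds that offer a good arm. Otherwise, it pulls at least $N/2$ bad arms in block $j$. By~\eqref{eq:means} and $\lambda\ge2$, each mistake of either kind costs at least $\Delta/2$. So the rounds of block $j$ contribute at least $N\Delta/4$ to the regret. Every round contributes a non-negative amount. Averaging over the secrets, we obtain
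\[
\frac{DN\Delta}8\ \ge\ \frac{N\Delta}4\sum_{j=1}^D\big(0.9-\pr[E_j]\big),
\]
which is~\eqref{eq:Ej}.

\paragraph{The distinguisher.}
Given LWE samples, choose a uniformly random block $j$. Draw the secrets of the other blocks, and simulate the rounds of those blocks exactly, using self-generated LWE samples. In a round of block $j$, do the following.
\begin{enumerate}
\item For each risky arm, draw an independent flag $F\in\{0,1\}$ with $\pr[F=1]=\rho$. Run $\Gen_F$ on the input samples to get a point $x$, and show $\phi_j(x)$ to $\cA$.
\item If $\cA$ pulls the safe arm, return a $\pm1$ reward of mean $\Delta$. If it pulls a risky arm with flag $F$, return a $\pm1$ reward of mean $2\Delta F$.
\end{enumerate}
Stop at the $N$-th risky pull in block $j$, or after round $T$. Accept if $N$ such pulls were made and at least $N/2$ of them had flag $1$.

To bound the running time, we reject if $\cA$ exceeds time $\tau$ or if the generating procedures request more than $200KT$ samples in total. By Markov's inequality, the second cutoff has probability at most $0.01$. We analyze the process without it and subtract this amount at the end.

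\paragraph{The alternative hypothesis.}
Let $s_j$ be the LWE secret, and condition on $j$ and on all the secrets. The simulated contexts have exactly the law of the contexts of the true instance. Given the contexts, the flags are independent, and each flag influences at most one reward. Hence, given everything that $\cA$ has seen, a risky pull at a point $x$ in block $j$ returns a $\pm1$ reward with mean
\[
\tilde\mu(x)=2\Delta\cdot\frac{\rho f_1(x)}{(1-\rho)f_0(x)+\rho f_1(x)}.
\]
On $G_{s_j}$ the density $f_0$ vanishes, so $\tilde\mu(x)=2\Delta$. On $H_{s_j}$, Proposition~\ref{pro:gen}(iii) gives
\[
0\le\tilde\mu(x)\le2\Delta\cdot\frac{140B\rho}{1-\rho}\le\frac{15B\Delta}{\lambda}.
\]
Comparing with~\eqref{eq:means}, the simulated and true means differ by at most
\[
\zeta:=\frac{2\Gamma\Delta}{\lambda}=\frac1{10\sqrt N}
\]
at almost every point. All these means lie in $[-1/2,1/2]$. For $\pm1$ variables with means $\mu,\mu'$ in this interval, the KL divergence is at most the $\chi^2$ divergence, which equals $(\mu-\mu')^2/(1-\mu'^2)\le2(\mu-\mu')^2$.

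Consider the transcript of contexts, arms and rewards up to the stopping time. The true and simulated processes have the same conditional laws at every step, except for the rewards of risky pulls in block $j$. There are at most $N$ of these. By the chain rule, the KL divergence between the two transcripts is at most $2N\zeta^2=0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$.

The event $E_j$ is determined by this transcript and the secrets. In the simulation, every good arm has flag $1$ almost surely, so $E_j$ implies acceptance. By~\eqref{eq:Ej}, the distinguisher accepts with probability at least $0.4-0.1-0.01=0.29$.

\paragraph{The null hypothesis.}
Now $\Gen_0$ and $\Gen_1$ have the same output law. The flags of a round are therefore independent of its contexts and of the past, and hence of the arm that $\cA$ selects. Each risky pull in block $j$ has flag $1$ with conditional probability $\rho$. The expected number of flagged pulls up to the stopping time is thus at most $\rho N$. By Markov's inequality, the distinguisher accepts with probability at most $2\rho\le0.05$.

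The advantage is at least $0.29-0.05>1/5$.
\end{proof}

Choosing the LWE dimension gives the formal version of Theorem~\ref{thm:inf-lower}.

\begin{corollary}\label{cor:lower}
Under Assumption~\ref{asm:lwe}(a), let $Q=T^c$ for any constant $c>0$. Under Assumption~\ref{asm:lwe}(b), let $Q=(\log_2T)^{20/\beta}$. For every efficient learner, all sufficiently large $T$, and all $d\ge Q$ and $2\le K\le\kappa\le\infty$ with $dK^2\le T$, some instance of the type in Theorem~\ref{thm:lower} forces regret at least $\cR/Q$.
\end{corollary}

\begin{proof}
Take $n=\lceil Q^{1/10}\rceil$ and a prime $q\in[T,2T]$. For large $T$, we have $10^5n^3\le Q\le d$ and $n^9/c_0\le Q$. Since $d,K,W\le T$, the learner runs in time $T^{O(1)}$. If its regret were always below $\cR/Q$, Theorem~\ref{thm:lower} would solve $\lwe_{n,q}$ in time $T^{O(1)}$. In case (a), this time and the modulus are $n^{O(1)}$. In case (b), both are below $2^{n^\beta}\ge T^{\log_2T}$. Either conclusion contradicts the assumption.
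\end{proof}

\begin{remark}[The sigmoid link]\label{rem:sigmoid}
Let $\sigma(u)=1/(1+e^{-u})$ and $\lambda=(KT/d)^{1/3}$, and let $u_0=\sigma^{-1}(2\Delta)$. Rescale the entries of $\theta^*$ so that the right side of~\eqref{eq:index} becomes $u_0-(32M\ip{\bar s_j}{x})^2\ln T$. This needs $W=\poly(d)\log T$. Give the safe arm the leading coordinate $\sigma^{-1}(\Delta)/(2u_0)\in[1/2,1]$.

Bad arms now have means in $[0,4\Delta/T]$. Since $\ln\sigma$ is $1$-Lipschitz, good arms have means between $2\Delta(1-(32\delta)^2\ln T)$ and $2\Delta$. By~\eqref{eq:delta} and $\lambda\le\sqrt T$, the bounds~\eqref{eq:means} still hold. So Corollary~\ref{cor:lower} holds for the sigmoid link with $\pm1$ rewards, this value of $W$, and $\cR=d^{1/3}(KT)^{2/3}$.
\end{remark}

\section{Efficient Algorithms with Matching Regret}\label{sec:upper}

We give one algorithm for each term of $\cR$. Running the one with the smaller bound proves Theorem~\ref{thm:inf-upper}. Throughout this section, $L=1+\ln(WT^2)$.

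\begin{theorem}[Regret Independent of $\kappa$]\label{thm:free}
There is an efficient learner for Problem~\ref{prob:glb} with regret $O\big((dL)^{1/3}(KT)^{2/3}\big)$.
\end{theorem}

\begin{proof}
Set $p=(K^2dL/T)^{1/3}$ and $\eta=p/(4K)$. The claimed bound is $O(pT)$. Regret never exceeds $2T$, so we may assume that $p\le1$. We replace $\sigma$ by its truncation to $[-1,1]$. The link stays non-decreasing and $1$-Lipschitz, and no mean changes.

Let $\Theta$ be the ball of radius $W$ in $\R^d$. In round $t$, the learner holds the density
\[
\pi_t(\theta)\propto\exp\Big(-\eta\sum_{t'<t}\ell_{t'}(\theta)\Big)\qquad(\theta\in\Theta),
\]
where the losses $\ell_{t'}$ are defined below. It proceeds as follows.
\begin{enumerate}
\item For each arm $i$, let $\nu$ and $\varsigma$ be the mean and standard deviation of $\ip{\theta}{x_{t,i}}$ under $\pi_t$. Compute $m_{t,i}\in[-W,W]$ and $w_{t,i}\ge1/T$ such that, with probability at least $1-1/(WT^2)$,
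\begin{equation}\label{eq:acc}
|m_{t,i}-\nu|\le\varsigma/10\qquad\text{and}\qquad\varsigma\le w_{t,i}\le2\varsigma+1/T.
\end{equation}
\item With probability $1-p$, pull an arm maximizing $m_{t,i}$ and set $\ell_t=0$.
\item With the remaining probability $p$, explore: pull a uniformly random arm $i$ and set
\[
\ell_t(\theta)=\frac1{w_{t,i}}\int_{m_{t,i}}^{\ip{\theta}{x_{t,i}}}\big(\sigma(u)-y_t\big)\,du .
\]
\end{enumerate}
Each $\ell_t$ is convex and $2T$-Lipschitz, and $|\ell_t|\le4WT$ on $\Theta$. Thus $\pi_t$ is log-concave, and the first step takes polynomial time (Appendix~\ref{app:background}).

Write $\eps_{t,i}=|\sigma(m_{t,i})-\mu_{t,i}|$ for the prediction error. The following lemma shows that the rescaled loss has bounded fluctuations and still controls this error.

\begin{lemma}\label{lem:step}
Condition on the history up to an exploration pull of arm $i$ in round $t$, and suppose that~\eqref{eq:acc} holds for this arm. Then, for a universal constant $C$:
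\begin{enumerate}[label=(\roman*)]
\item for every value of $y_t$, we have $\ln\E_{\pi_t}[e^{-\eta\ell_t}]\le-\eta\,\E_{\pi_t}[\ell_t]+C\eta^2$;
\item $\E_{y_t}\big[\E_{\pi_t}[\ell_t]-\ell_t(\theta^*)\big]\ge(\eps_{t,i}-1/T)/120$.
\end{enumerate}
The left side of (ii) is non-negative even when~\eqref{eq:acc} fails.
\end{lemma}

\begin{proof}
We drop the subscripts $t,i$. Let $U=\ip{\theta}{x}$ for $\theta\sim\pi_t$, and let $u^*=\ip{\theta^*}{x}$. The law of $U$ is log-concave. If $x=0$, then~\eqref{eq:acc} forces $m=0$ and all claims are trivial. So assume that $\varsigma>0$.

For (i), let $Z=|U-\nu|/\varsigma$. By~\eqref{eq:acc}, $|\ell|\le2|U-m|/w\le2Z+1/5$. Fact~\ref{fact:lc} gives $\pr[Z>r]\le e^{1-r}$. Since $\eta\le1/4$, it follows that $\E[\ell^2e^{\eta|\ell|}]=O(1)$. Now use $e^z\le1+z+z^2e^{|z|}$ and $\ln(1+z)\le z$.

For (ii), the reward has mean $\sigma(u^*)$, so
\[
\E_{y}[\ell(\theta)-\ell(\theta^*)]=\frac{\Psi(U)}w,
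\qquad\text{where}\quad
\Psi(v)=\int_{u^*}^{v}\big(\sigma(u)-\sigma(u^*)\big)\,du .
\]
Monotonicity gives $\Psi\ge0$, which proves the last sentence of the lemma. It also lets us assume that $\eps\ge1/T$. We treat the case $m>u^*$; the other case is symmetric.

Because $\sigma$ is $1$-Lipschitz, we have $m-u^*\ge\eps$, and the integrand is at least $\eps-(m-u)$ on $[m-\eps,m]$. To the right of $m$, the integrand is at least $\eps$. So whenever $U\ge m+\varsigma/10$,
\[
\Psi(U)\ \ge\ \frac{\eps^2}2+\frac{\eps\varsigma}{10}\ \ge\ \eps\Big(\frac1{2T}+\frac\varsigma{10}\Big)\ \ge\ \frac{\eps w}{20}.
\]
By Fact~\ref{fact:lc}, this event has probability at least $\pr[U\ge\nu+\varsigma/5]\ge1/e-1/5\ge1/6$. Therefore $\E[\Psi(U)]/w\ge\eps/120$.
\end{proof}

Consider the potential
\[
\Phi=\ln\E_{\theta\sim\mathrm{Unif}(\Theta)}\exp\Big(-\eta\sum_{t=1}^T\ell_t(\theta)\Big)
=\sum_{t=1}^T\ln\E_{\pi_t}[e^{-\eta\ell_t}].
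\]
Let $r=1/(WT^2)$. The set $(1-r)\theta^*+r\Theta\subseteq\Theta$ has relative volume $r^d$. On this set, the total loss exceeds its value at $\theta^*$ by at most $T\cdot2T\cdot2rW=4$. Since $4\eta\le1$, we get
\[
\Phi\ge-dL-\eta\sum_t\ell_t(\theta^*).
\]

For an upper bound on $\Phi$, apply Lemma~\ref{lem:step}(i) to every exploration round in which~\eqref{eq:acc} holds for the pulled arm. The expected number of other exploration rounds is at most $1/(WT)$. In each of them, $\ln\E_{\pi_t}[e^{-\eta\ell_t}]+\eta\E_{\pi_t}[\ell_t]\le8\eta WT$. Combining the two bounds on $\Phi$ gives
\[
\E\sum_{t=1}^T\big(\E_{\pi_t}[\ell_t]-\ell_t(\theta^*)\big)\ \le\ \frac{dL}\eta+C\eta pT+8\ =\ O\Big(\frac{p^2T}K\Big),
\]
where we used $p^2T/K=KdL/p\ge1$.

Each arm is explored with probability $p/K$, independently of the estimates of that round. By Lemma~\ref{lem:step}(ii), and since $\eps_{t,i}\le2$ when~\eqref{eq:acc} fails, the left side above is at least
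\[
\frac1{120}\Big(\frac pK\,\E\sum_{t,i}\eps_{t,i}-3\Big).
\]
It follows that $\E\sum_{t,i}\eps_{t,i}=O(pT)$.

An arm that maximizes $m_{t,i}$ also maximizes $\sigma(m_{t,i})$, so pulling it costs at most $\sum_i\eps_{t,i}$. An exploration round costs at most $2$. Hence $\Reg\le2pT+\E\sum_{t,i}\eps_{t,i}=O(pT)$.
\end{proof}

For the other term of $\cR$, we use the inverse-gap weighting of~\cite{AL99,FR20} with a Newton version of GLMtron, as in~\cite{FR20}. We include the proof because we need the exact power of $\kappa$.

\begin{theorem}[Regret for Finite $\kappa$]\label{thm:kappa}
For $\kappa<\infty$, there is an efficient learner for Problem~\ref{prob:glb} with regret $O(\sqrt{\kappa dKTL})$.
\end{theorem}

\begin{proof}
Start with $A_0=I/W^2$ and $\tilde\theta_1=0$. In round $t$, let $\theta_t$ be the projection of $\tilde\theta_t$, in the norm $\|\cdot\|_{A_{t-1}}$, onto
\[
\{\theta:\ \sigma(\ip{\theta}{x_{t,i}})\in[-1,1]\text{ for all }i\}.
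\]
This set is a polyhedron that contains $\theta^*$. Predict $\hat\mu_{t,i}=\sigma(\ip{\theta_t}{x_{t,i}})$, and draw $i_t$ from the distribution in Fact~\ref{fact:igw} with a parameter $\gamma$ chosen below. With $x_t=x_{t,i_t}$ and $g_t=\hat\mu_{t,i_t}-y_t\in[-2,2]$, update
\[
A_t=A_{t-1}+x_tx_t^\top,\qquad \tilde\theta_{t+1}=\theta_t-\kappa g_tA_t^{-1}x_t .
\]

Let $V_t=\|\tilde\theta_{t+1}-\theta^*\|_{A_t}^2$ and $h_t=\ip{\theta_t-\theta^*}{x_t}$. The projection does not increase the distance to $\theta^*$, so expanding the square gives
\[
V_t\le V_{t-1}+h_t^2-2\kappa g_th_t+4\kappa^2x_t^\top A_t^{-1}x_t .
\]
Given the history and $i_t$, the mean of $g_t$ is $\bar g_t=\hat\mu_{t,i_t}-\mu_{t,i_t}$. The slope bounds imply $h_t^2\le\kappa\bar g_th_t$ and $\bar g_t^2\le\bar g_th_t$. Therefore
\[
\kappa\,\E[\bar g_t^2]\le\E[V_{t-1}-V_t]+4\kappa^2\,\E[x_t^\top A_t^{-1}x_t].
\]
We have $V_0\le1$, and $x_t^\top A_t^{-1}x_t=1-\det A_{t-1}/\det A_t\le\ln(\det A_t/\det A_{t-1})$. Summing over $t$ yields
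\[
\E\sum_t\bar g_t^2\le1+4\kappa d\ln(1+TW^2)=O(\kappa dL).
\]
Fact~\ref{fact:igw} now gives $\Reg\le2KT/\gamma+O(\gamma\kappa dL)$. Take $\gamma=\sqrt{KT/(\kappa dL)}$.
\end{proof}

\appendix
\section*{APPENDIX}

\section{Additional Technical Background}\label{app:background}

Section~\ref{sec:upper} uses three known facts.

\begin{fact}[\cite{LV07}, Section 5]\label{fact:lc}
Linear images of log-concave distributions are log-concave. Let $U$ be a real log-concave variable with mean $\nu$ and standard deviation $\varsigma>0$. Then both $\pr[U\ge\nu]$ and $\pr[U\le\nu]$ are at least $1/e$, the density of $U$ is at most $1/\varsigma$, and $\pr[|U-\nu|>r\varsigma]\le e^{1-r}$ for all $r\ge0$.
\end{fact}

\begin{fact}[\cite{AK91,LV06}]\label{fact:sample}
Let $F$ be a convex $\Lambda$-Lipschitz function on the ball of radius $W$ in $\R^d$, given by an evaluation oracle. In time $\poly(d,\Lambda W,1/\xi)$, one can sample from a law within total variation distance $\xi$ of the density proportional to $e^{-F}$ on that ball.
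\end{fact}

These two facts give the estimates~\eqref{eq:acc}. The tail bound implies $\E(U-\nu)^4=O(\varsigma^4)$. By Chebyshev's inequality, a constant number of independent samples suffices to estimate $\nu$ and $\varsigma$, each to within $\varsigma/10$, with probability $0.9$. Taking medians over $O(L)$ repetitions reduces the failure probability to $1/(2WT^2)$. Call the resulting estimates $m$ and $\hat\varsigma$, and put $w=\frac32\hat\varsigma+1/T$. An inverse polynomial choice of $\xi$ makes the sampling error contribute at most another $1/(2WT^2)$ to the failure probability.

\begin{fact}[Inverse-Gap Weighting \cite{AL99,FR20}]\label{fact:igw}
Let $\hat\mu,\mu\in\R^K$ and $\gamma>0$, and let $b$ maximize $\hat\mu_b$. Give each arm $i\ne b$ probability $p_i=1/(K+\gamma(\hat\mu_b-\hat\mu_i))$, and give $b$ the remaining probability $p_b$. Then
\[
\max_i\mu_i-\sum_ip_i\mu_i\ \le\ \frac{2K}\gamma+\gamma\sum_ip_i(\hat\mu_i-\mu_i)^2 .
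\]
\end{fact}

\section{A Hidden Slab from LWE}\label{app:gen}

We prove Proposition~\ref{pro:gen} in two steps. We first move an LWE sample to the torus. We then lift it to the box $\cX$ with a random period. Write $v(x)=\ip{\bar s}{x}$. Since $\bar s$ is an integer vector, $\dz{v(x)}$ is $\Z^{n+1}$-periodic. We also extend densities on $[0,1)^{n+1}$ periodically.

Given a sample $(a,b)$, draw $\xi$ uniformly from $[0,1)^{n+1}$ and $r$ uniformly from the integers in $[q/8,7q/8]$. Define two points of $[0,1)^{n+1}$:
\[
u^{(1)}=\frac{(a,b)+\xi}{q},\qquad u^{(0)}=\frac{(a,\,(b+r)\bmod q)+\xi}{q}.
\]

\begin{lemma}\label{lem:torus}
Under the null hypothesis, each of $u^{(0)}$ and $u^{(1)}$ is uniform. Under the alternative hypothesis with secret $s$, their densities $\psi_0,\psi_1$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\psi_1\le q$ everywhere, and $\psi_1(u)=0$ if $\dz{v(u)}>\delta$;
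\item $\psi_0(u)=0$ if $\dz{v(u)}<1/16$, and $\psi_0(u)\ge1$ if $\dz{v(u)}\ge3/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
The null case is immediate. In the alternative case, fix $u$ and write $qu=(a',b')+\xi'$ with $(a',b')$ integral and $\xi'\in[0,1)^{n+1}$. Let $k=b'-\ip{a'}{s}=qv(u)-v(\xi')$. With $z\sim\chi$, the densities are
\[
\psi_1(u)=q\,\pr[z\equiv k \ (\mathrm{mod}\ q)],\qquad
\psi_0(u)=q\,\pr[z+r\equiv k\ (\mathrm{mod}\ q)].
\]
Every $z$ in the support of $\chi$ satisfies $|z+v(\xi')|\le n+n^2+1\le B$. Hence $(k-z)/q$ is within $\delta$ of $v(u)$. This proves (i).

For (ii), the residue of $k-z$ is a possible value of $r$ exactly when $\dz{(k-z)/q}\ge1/8$. Recall that $\delta\le1/16$. If $\dz{v(u)}<1/16$, this condition fails for every $z$. If $\dz{v(u)}\ge3/16$, it holds for every $z$, and $r$ takes the required value with probability at least $1/q$.
\end{proof}

For $F\in\{0,1\}$, the procedure $\Gen_F$ repeats the following attempt, with fresh randomness, until it succeeds.
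\begin{enumerate}
\item Form $u=u^{(F)}$ from a fresh LWE sample. Draw $\omega$ uniformly from $[M,2M]$, and let $J=\lceil\omega\rceil$.
\item Draw $k$ uniformly from $\{0,\dots,J-1\}^n\times\{-BJ,\dots,BJ-1\}$.
\item Output $x=(u+k)/\omega$ if this point lies in $\cX$.
\end{enumerate}

\begin{lemma}\label{lem:lift}
Each attempt succeeds with probability at least $1/2$. If $u$ is uniform, then the output is uniform on $\cX$. If $u$ has density $\psi$, then the output has a density $f$, relative to the uniform distribution on $\cX$, with
\[
\tfrac12\,\E_\omega[\psi(\omega x)]\ \le\ f(x)\ \le\ 2\,\E_\omega[\psi(\omega x)].
\]
\end{lemma}

\begin{proof}
Since $\omega>J-1$, the attempt succeeds whenever $k_1,\dots,k_n\le J-2$ and $-B(J-1)\le k_{n+1}<B(J-1)$. Each of these $n+1$ conditions fails with probability $1/J\le1/M$. So the success probability $S$ is at least $1-(n+1)/M\ge1/2$.

Given $\omega$, the point $x$ has density $\psi(\omega x)$ relative to the uniform distribution on the dilated box $(J/\omega)\cX\supseteq\cX$. Therefore
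\[
f(x)=\frac1S\,\E_\omega\big[(\omega/J)^{n+1}\,\psi(\omega x)\big]\qquad(x\in\cX).
\]
This is constant when $\psi$ is constant. The two bounds follow from $1/2\le S\le1$ and $1\ge(\omega/J)^{n+1}\ge(1-1/M)^{n+1}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:gen}]
The sample bound and the null case follow from the two lemmas. It remains to check the three properties under the alternative hypothesis.

(i) If $|v(x)|<1/(32M)$, then $|\omega v(x)|<1/16$ for all $\omega$, and so $f_0(x)=0$. If $f_1(x)>0$, then $\dz{\omega v(x)}\le\delta$ for some $\omega\in[M,2M]$. There are two possibilities. Either $|\omega v(x)|\le\delta$, in which case $x\in G_s$. Or $|\omega v(x)|\ge1-\delta$, in which case
\begin{equation}\label{eq:far}
M|v(x)|\ge15/32,
\end{equation}
and in particular $x\in H_s$.

(ii) Consider the first attempt of $\Gen_1$, and condition on $u$ and $\omega$. With probability at least $1/2$ we have $k_1,\dots,k_n\le J-2$, so that $x_1,\dots,x_n\in[0,1]$. We know that $\dz{v(u)}\le\delta$ and that the last entry of $\bar s$ is $1$. Hence exactly one integer $k_{n+1}$ gives $|v(u+k)|\le\delta$. For this integer, $|v(x)|\le\delta/M$ and $|x_{n+1}|\le\|s\|_1+\delta/M<B$. So it belongs to the range from which $k_{n+1}$ is drawn, and it yields an output in $G_s$. It is drawn with probability $1/(2BJ)\ge1/(4BM)$. Thus $P_1^s(G_s)\ge1/(8BM)=1/(64n^3)$.

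(iii) Let $x\in H_s$ with $f_1(x)>0$. The sets $G_s$ and $H_s$ are disjoint, so~\eqref{eq:far} holds. The variable $\omega|v(x)|$ is uniform on an interval of length $\Lambda=M|v(x)|\ge15/32$. Covering this interval by $\lceil\Lambda\rceil$ unit intervals, we get, for $0<\alpha\le1/2$,
\[
\pr_\omega\big[\dz{\omega v(x)}\le\alpha\big]\ \le\ \frac{2\alpha\lceil\Lambda\rceil}{\Lambda}\ \le\ \frac{64}{15}\,\alpha .
\]
With $\alpha=\delta$, Lemmas~\ref{lem:torus} and~\ref{lem:lift} give $f_1(x)\le2q\cdot\frac{64}{15}\delta\le14B$. With $\alpha=3/16$, the probability above is at most $4/5$, and the same lemmas give $f_0(x)\ge\frac12\cdot\frac15=\frac1{10}$. Hence $f_1(x)\le140B\,f_0(x)$.
\end{proof}

\end{document}
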